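# Pricing the Pareto Frontier: How Many Dam Placements Can a Weighted Sum Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who puts a price on every objective and maximizes the total reaches only part of the Pareto frontier. We ask how many extreme points this part has in the tree-structured dam placement model of Wu et al. (2018), with $n$ dam sites and $m$ maximized objectives. For two objectives there are at most $n+1$, whatever the passage probabilities, and dynamic programming finds them exactly. For three objectives with arbitrary passage probabilities, maximizing a single weighted sum is NP-hard. Our main result concerns the hydropower setting, in which dams only obstruct and all partly obstructed objectives share one set of passage probabilities. There the number of extreme points is at most $n^{O(m\log n)}$. For $3\le m\le\sqrt n$ this is tight up to the constant in the exponent. Superpolynomial growth occurs already on a river without tributaries, with energy, sediment and one arbitrary per-dam cost. With three different sets of passage probabilities the number can be exponential. The case of two sets remains open.

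## 1 Introduction

Hydropower planning weighs energy against risk and against the services of a free-flowing river. Wu et al. (2018) modeled this as multi-objective optimization on a tree, where each dam lets through a fraction of each service. They showed that deciding whether given targets can be met is NP-complete even for two objectives, and they gave an approximation scheme for the Pareto frontier. Later work made their dynamic program faster and applied it to more objectives (Gomes-Selman et al. 2018; Bai et al. 2023; Grimson et al. 2024).

We study the simplest alternative, which is to price the objectives and maximize a weighted sum. The outcomes that can be the unique optimum of such a sum are the *extreme points* of the frontier. A list of them answers every linear cost–benefit analysis at once. How long is this list, and how hard is it to find one entry?

To our knowledge neither question has been studied for this model. A single objective is optimized in one pass from the leaves to the root, but a weighted sum is not. A dam attenuates different objectives by different factors, so it changes the exchange rates between them everywhere upstream. These rates can take exponentially many values.

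Counting optimal solutions as weights vary is the subject of parametric optimization (Nemesch et al. 2025). With two objectives, linear bounds are known for choosing a rooted subtree (Carlson and Eppstein 2006; Eppstein 2018), which corresponds to all-or-nothing passage. For energy against one service that dams obstruct, a linear bound follows from the nestedness theorem of Topkis (1978). Shortest paths with one parameter have $n^{\Theta(\log n)}$ optimal solutions in the worst case (Gusfield 1980; Carstensen 1983; Mulmuley and Shah 2001). Chillara, Gajjar and Raja obtained the tight bound $n^{O(d\log n)}$ for $d$ parameters (see Michini and Wang 2026). These upper bounds depend on having few states, which our problem lacks. Supermodularity alone does not help either, since parametric minimum cuts can be exponentially many (Carstensen 1983; Allman, Lo, and McCormick 2022).

**Our contributions:** Call an instance *obstructive* if unbuilt dams let everything through. Call the fractions of an objective that the built dams let through its *profile*.

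1. For any two maximized objectives there are at most $n+1$ extreme points, and they can be computed in $O(n^2)$ arithmetic operations.
2. For three objectives with arbitrary passage probabilities, one weighted sum is NP-hard and there can be $2^{\lfloor n/2\rfloor}$ extreme points.
3. Obstructive instances with one nonzero profile have at most $n^{O(m\log n)}$ extreme points. For fixed $m$ these can be listed exactly in quasi-polynomial time. This covers all four objectives of Wu et al. on every tree, with no assumption on the sizes of the rewards.
4. This bound is tight for $3\le m\le\sqrt n$, up to the constant in the exponent. Energy, sediment and one arbitrary per-dam cost can give $n^{(1/4-o(1))\log_2 n}$ extreme points on a path.
5. Obstructive instances with energy and three profiles can have $2^{\lfloor n/3\rfloor}$ extreme points.

The next section states the problem. Sections 3 and 4 prove the upper bounds, and Section 5 constructs the worst cases.

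## 2 Problem Statement

**Value Functions:** Let $T=(V,E)$ be a tree rooted at the river mouth $s$. Its $n$ edges are the dam sites, and a policy $\pi\subseteq E$ is the set of dams built. Write $u\to v$ for the set of edges on the path from $u$ to $v$. There are $m$ objectives $z=(z^1,\dots,z^m)$, all maximized, of two kinds. An *additive* objective is $z^i(\pi)=\sum_{e\in\pi}h^i_e$ with $h^i_e\in\mathbb R$. A *passage* objective is

$$z^i(\pi)=\sum_{v\in V} r^i_v\prod_{e\in(s\to v)\cap\pi}p^i_e\prod_{e\in(s\to v)\setminus\pi}q^i_e ,\tag{1}$$

with rewards $r^i_v\ge0$ and passage probabilities $p^i_e,q^i_e\in[0,1]$.

**Definition 1.** A point of a finite set $X\subset\mathbb R^m$ is *extreme* if it is the unique maximizer of $\lambda\cdot x$ over $X$ for some $\lambda\in\mathbb R^m_{>0}$. We write $N(X)$ for the number of such points. The extreme points of an instance are those of $\{z(\pi):\pi\subseteq E\}$.

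Every extreme point is Pareto optimal. For every $\lambda\ge0$ some extreme point is a maximizer, as one sees by moving $\lambda$ slightly to a generic positive vector.

**Example:** Two dams lie on separate tributaries. One yields 2 units of energy and cuts off 1 unit of river. The other yields 3 and cuts off 3. The (energy, connectivity) vectors are $(0,4)$, $(2,3)$, $(3,1)$ and $(5,0)$. All four are Pareto optimal, but no prices select $(3,1)$.

In full generality the problem is intractable.

**Theorem 1.** *On a path with one additive and two passage objectives, maximizing a given weighted sum is NP-hard, and there can be $2^{\lfloor n/2\rfloor}$ extreme points.*

The proof is at the end of Section 5. It uses dams that improve the passage of one objective.

**Application to Hydropower:** Energy is additive with positive coefficients. A *cost*, such as seismic risk or greenhouse gas emissions, is a positive number per dam and enters with a minus sign. Connectivity has $p_e=0$ and $q_e=1$. Sediment has $q_e=1$ and arbitrary $p_e$.

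**Definition 2.** An instance is *obstructive* if all $q^i_e$ equal 1. The *profile* of a passage objective is the vector $(p^i_e)_{e\in E}$. A *one-profile instance* is an obstructive instance whose nonzero profiles are all equal.

Thus the four objectives of Wu et al. form a one-profile instance. The next observation lets us avoid zeros when proving upper bounds.

**Proposition 1.** *A sufficiently small change in the numerical data does not decrease the number of extreme points.*

*Proof.* For each extreme point $x$, fix weights that select it. After a small change, every policy optimal for these weights is one whose old vector was $x$. One of these policies has an extreme new vector, which is close to $x$. Different $x$ therefore give different extreme points. ∎

## 3 Dynamic Programming for Two Objectives

Let $m=2$, and let $X_u$ be the set of objective vectors of the subtree rooted at $u$. A dam $e$ acts on the vectors of the subtree above it by a map $D^0_e$ if it is not built and $D^1_e$ if it is. These maps multiply a passage coordinate by $q^i_e$ or $p^i_e$, and add $0$ or $h^i_e$ to an additive coordinate. With $r_u$ zero in additive coordinates,

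$$X_u=r_u+\sum_{v\text{ child of }u}\left(D^0_{uv}X_v\cup D^1_{uv}X_v\right),\tag{2}$$

where the sums are Minkowski sums.

As $\lambda_2/\lambda_1$ runs over $(0,\infty)$, the maximizer over a planar set $X$ changes $N(X)-1$ times. This gives the standard inequality

$$N(X+X')-1\le \big(N(X)-1\big)+\big(N(X')-1\big).\tag{3}$$

The union in (2) contains two copies of $X_v$, so it might be expected to double the count. In fact it adds at most one.

**Proposition 2.** *If all rewards and passage probabilities are positive, then $N(D^0_{uv}X_v\cup D^1_{uv}X_v)\le N(X_v)+1$.*

*Proof.* Let $X^*$ be the set of extreme points of $X_v$, and put $Z=D^0_{uv}X^*\cup D^1_{uv}X^*$. Both maps are increasing and affine in each coordinate. Hence every extreme point of the union lies in $Z$, and it is extreme there.

Let $\phi=(\phi_1,\phi_2)$, where $\phi_i$ is the logarithm in a passage coordinate and the identity in an additive one. Suppose $w$ is extreme in $Z$ with weights $\lambda$. By concavity, every other $x\in Z$ satisfies

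$$\sum_i\frac{\lambda_i}{\phi_i'(w_i)}\big(\phi_i(x_i)-\phi_i(w_i)\big)\le\lambda\cdot(x-w)<0 .$$

So $\phi(w)$ is extreme in $\phi(Z)$. In the new coordinates both maps are translations, so $\phi(Z)=\phi(X^*)+\{a_0,a_1\}$ for two vectors $a_0,a_1$. By (3), $N(Z)\le N(\phi(Z))\le|X^*|+1$. ∎

**Theorem 2.** *An instance with two objectives has at most $n+1$ extreme points. They can be computed, with a policy for each, in $O(n^2)$ arithmetic operations on numbers of polynomial length.*

*Proof.* For the count, Proposition 1 lets us assume that the rewards and probabilities are positive. By (2), (3), Proposition 2 and induction, $N(X_u)-1$ is at most the number of edges in the subtree of $u$.

The algorithm evaluates (2) on the original data and keeps only the sorted extreme points of each set. This loses nothing, because some extreme point is optimal for every $\lambda\ge0$. Each intermediate set belongs to a smaller instance, so it has at most $n+1$ extreme points. Each of the $O(n)$ unions and sums then takes linear time by merging. Policies are recovered through back pointers, and every stored coordinate is an objective value of a partial policy. ∎

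A star with energy and connectivity in distinct ratios attains $n+1$.

It matters that passage objectives are maximized. Take a path with reward 1 at its top and none elsewhere. Set $p^1_e=q^2_e=1/\ell_e$ and $q^1_e=p^2_e=1$, for distinct primes $\ell_e$. The $2^n$ vectors are distinct points of one hyperbola, so each uniquely *minimizes* a weighted sum.

## 4 Clusters and Counting

We now allow any number of objectives. The following fact is routine.

**Proposition 3.** *In an obstructive instance, $\lambda\cdot z(\pi)$ is supermodular in $\pi$ for every $\lambda\ge0$. It can therefore be maximized in polynomial time.*

*Proof.* Adding a dam $e\in s\to v$ changes the product in (1) by $-(1-p^i_e)$ times its previous value. This change is nondecreasing in $\pi$, which is supermodularity. Additive terms are modular. Supermodular functions can be maximized in polynomial time (Grötschel, Lovász, and Schrijver 1981). ∎

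For the rest of this section, fix a one-profile instance. By Proposition 1 we may assume that its nonzero profile $(p_e)$ is positive. If there is no nonzero profile, take $p_e=1$. Collecting terms gives

$$\lambda\cdot z(\pi)=\sum_{e\in\pi}h_e+\sum_{v}r_v\prod_{e\in(s\to v)\cap\pi}p_e+\sum_{v:\,(s\to v)\cap\pi=\emptyset}c_v ,$$

where $h_e,r_v,c_v$ are linear forms in $\lambda$, and $r_v,c_v\ge0$.

We first fix $\lambda$ and show that a piece of the river has only polynomially many optimal policies, whatever happens above and below it. We then let $\lambda$ vary.

### 4.1 Optimal Policies of a Cluster

Let $C$ be a nonempty connected set of edges. A node of $C$ is a *boundary node* if it is the root or touches an edge outside $C$. We call $C$ a *cluster* if it has at most two boundary nodes. Its node $u$ nearest the root is one of them. Let $t$ be the other, with $t=u$ if there is none. The path $u\to t$ is the *spine*.

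For $\sigma\subseteq C$ and a node $v$ of $C$, let $P_v$ be the product of $p_e$ over $(u\to v)\cap\sigma$. Let $O_v$ be 1 if this set is empty and 0 otherwise. A *boundary condition* is a tuple $\omega=(x,y,b,g)$ with $x>0$, $y\ge0$, $b\in\{0,1\}$ and $g\ge0$. Define

$$F_\omega(\sigma)=\sum_{e\in\sigma}h_e+\sum_{v\in V(C)\setminus\{u\}}\big(x\,r_vP_v+b\,c_vO_v\big)+yP_t+gO_t .\tag{4}$$

Here $x$ and $b$ describe the river below the cluster, and $y$ and $g$ the river above it. For the whole tree, $F_{(1,0,1,0)}$ equals $\lambda\cdot z$ up to a constant.

As in Proposition 3, $F_\omega$ is supermodular. The union of two maximizers is therefore a maximizer, so there is a largest one. Let $L_C(\lambda)$ be the set of these largest maximizers, taken over all $\omega$.

The key step is that two optimal spines cannot disagree in an alternating pattern. The exchange in the proof is that of the crossing lemma of Aubry and Le Daeron (1983), applied after passing to dual variables.

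**Proposition 4.** *Let $a_1,\dots,a_k\ge0$, let $h_1,\dots,h_k,\theta$ be real, and let $f_0,\dots,f_k:\mathbb R\to\mathbb R$ be convex. For $S\subseteq\{1,\dots,k\}$ put*

$$G(S)=\sum_{l\in S}h_l+\sum_{i=0}^k f_i\Big(\theta-\sum_{l\in S,\ l\le i}a_l\Big).$$

*Obtain $G'$ by replacing $\theta$ with any number and $f_k$ with any convex function. Suppose $G$ and $G'$ have unique maximizers $S$ and $S'$. Then there are no $l_1<l_2<l_3$ with $l_1,l_3\in S\setminus S'$ and $l_2\in S'\setminus S$.*

*Proof.* Write $f_i(\xi)=\max_w\,(w\xi-f_i^*(w))$, where $f_i^*$ is the convex conjugate. Substitute $w=Y_i-Y_{i+1}$, with $Y_{k+1}=0$. Then $G(S)=\max_Y\Psi(S,Y)$, where

$$\Psi(S,Y)=\theta Y_0+\sum_{l\in S}(h_l-a_lY_l)-\sum_{i=0}^kf_i^*(Y_i-Y_{i+1}).$$

Define $\Psi'$ likewise. Choose $Y$ and $Y'$ so that $(S,Y)$ maximizes $\Psi$ and $(S',Y')$ maximizes $\Psi'$.

Uniqueness of $S$ forces $h_l>a_lY_l$ for $l\in S$ and $h_l<a_lY_l$ for $l\notin S$. The same holds for $S'$ and $Y'$. Thus $Y_l<Y'_l$ on $S\setminus S'$, and $Y_l>Y'_l$ on $S'\setminus S$.

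Suppose $l_1,l_2,l_3$ exist. Let $[\alpha,\beta]$ be the maximal interval containing $l_2$ on which $Y>Y'$. It lies strictly between $l_1$ and $l_3$, so it contains neither $0$ nor $k$. Exchange $(S,Y)$ and $(S',Y')$ on this interval.

In $\Psi+\Psi'$, only the terms $f^*_{\alpha-1}$ and $f^*_\beta$ change. The two arguments of $f^*_{\alpha-1}$ change from

$$Y_{\alpha-1}-Y_\alpha,\quad Y'_{\alpha-1}-Y'_\alpha\qquad\text{to}\qquad Y_{\alpha-1}-Y'_\alpha,\quad Y'_{\alpha-1}-Y_\alpha .$$

Since $Y_{\alpha-1}\le Y'_{\alpha-1}$ and $Y_\alpha>Y'_\alpha$, the new arguments lie between the old ones. They also have the same sum. By convexity, the sum of the two values does not increase. The same reasoning applies to $f^*_\beta$.

So $\Psi+\Psi'$ does not decrease, and both new pairs are maximizers. The new set replacing $S$ then maximizes $G$ and contains $l_2\notin S$. This contradicts uniqueness. ∎

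**Proposition 5.** *For every cluster $C$ and every $\lambda$, we have $|L_C(\lambda)|=O(n^4)$.*

*Proof.* For each member of $L_C(\lambda)$, fix one $\omega$ that produces it. Adding a small positive number to every $h_e$ makes each member the unique maximizer for its $\omega$. It therefore suffices to count unique maximizers.

*Dams on the spine.* Either none is built, or there is a built spine dam $e$ nearest to $u$. Fix $e$. Let $v_0,\dots,v_k=t$ be the spine nodes above $e$, and number the dams between them $1,\dots,k$. For each set $S$ of these dams, maximize (4) over the dams off the spine.

The part of the cluster below $e$ contributes an amount independent of $S$. The node $v_i$ and its side branches contribute $f_i(\log(xP_{v_i}))$, where $f_i(\xi)$ is a maximum of finitely many functions $A+B\exp\xi$ with $B\ge0$. Each $f_i$ is convex. It does not depend on $\omega$, because $e$ cuts off all connectivity above it. Finally, $gO_t=0$, and we absorb $yP_t$ by adding $(y/x)\exp\xi$ to $f_k$.

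This is the setting of Proposition 4, with $a_l=-\log p_l$ and $\theta=\log(xp_e)$. Hence no three dams carry both patterns $101$ and $010$ among the sets $S$ that occur. A family of subsets of a $k$-set that shatters no triple has at most $1+k+\binom k2$ members (Sauer 1972). Summing over $e$ gives $O(n^3)$ choices on the spine.

*Dams off the spine.* Fix the choice on the spine and fix $b$. The remaining set $\tau$ uniquely maximizes a supermodular function $\Phi_x(\tau)=A(\tau)+xB(\tau)$. Here $A$ and $B$ do not depend on $x,y,g$, and $B$ is nonincreasing. If $\tau$ and $\tau'$ are the maximizers for $x\le x'$, then

$$\Phi_x(\tau\cup\tau')-\Phi_x(\tau)\ge\Phi_x(\tau')-\Phi_x(\tau\cap\tau')\ge\Phi_{x'}(\tau')-\Phi_{x'}(\tau\cap\tau')\ge0 .$$

By uniqueness, $\tau'\subseteq\tau$. These sets form a chain, so there are at most $n+1$ of them. ∎

### 4.2 Counting over All Weights

We use three standard facts.

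- **Top trees** (Alstrup et al. 2005). There is a binary hierarchy of clusters of height $O(\log n)$. Its leaves are the single edges and its top is $T$. Each non-leaf is the edge-disjoint union of its two children.
- **Sign patterns** (Warren 1968; Pollack and Roy 1993). Any $M$ polynomials of bounded degree in $m$ real variables take at most $O(M)^m$ sign patterns in $\{-,0,+\}^M$.
- **Linear systems.** The solvability of a system of weak and strict linear inequalities is determined by the signs of the minors of its augmented matrix. This follows from Motzkin's transposition theorem and Cramer's rule.

Bounding the number of parametric optima through a few rounds of sign tests is an idea of Mulmuley (1999). Proposition 5 is what keeps each round small.

**Theorem 3.** *A one-profile instance with $n\ge2$ dams and $m$ objectives has at most $n^{O(m\log n)}$ extreme points.*

*Proof.* Take a top tree. Let $C$ be a cluster with children $C_1,C_2$, and let $u_1\to t_1$ be the spine of $C_1$. A path from $u$ to a node $v$ of $C$ uses no edge of $C_1$, or ends in $C_1$, or crosses $C_1$ along its spine. Moreover, if $t$ is a node of $C_1$ other than $u_1$, then $t=t_1$.

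Fixing the decisions on $C_2$ therefore turns $F_\omega$ into a function of the form (4) on $C_1$, plus a constant. Its boundary condition has $x'=xP_{u_1}$ and $b'=bO_{u_1}$. The largest maximizer on $C$ restricts to the largest maximizer of this function, and symmetrically for $C_2$. Hence

$$L_C(\lambda)\subseteq M_C:=\{\sigma_1\cup\sigma_2:\ \sigma_1\in L_{C_1}(\lambda),\ \sigma_2\in L_{C_2}(\lambda)\}.$$

For a single edge put $M_C=\{\emptyset,C\}$. By Proposition 5, $|M_C|=O(n^8)$.

Since $M_C$ contains the largest maximizer for every $\omega$, a candidate $\sigma\in M_C$ lies in $L_C(\lambda)$ exactly when the following system is solvable for $b=0$ or for $b=1$:

$$x>0,\quad y\ge0,\quad g\ge0,\qquad F_\omega(\sigma)\ge F_\omega(\tau)\ \text{ for all }\tau\in M_C,\text{ strictly if }\tau\not\subseteq\sigma .\tag{5}$$

Now fix the lists of all clusters of height less than $j$, and consider only those $\lambda$ that produce these lists. The sets $M_C$ at height $j$ are then fixed. Each system (5) is linear in the three unknowns $x,y,g$, with coefficients affine in $\lambda$. So all lists at height $j$ are determined by the signs of $n^{O(1)}$ polynomials in $\lambda$ of degree at most 4. These signs have $n^{O(m)}$ patterns.

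Over the $O(\log n)$ heights, the list $L_T(\lambda)$ takes at most $n^{O(m\log n)}$ values, each with $O(n^4)$ members. Every extreme point is the vector of one of these members. ∎

**Corollary 1.** *For fixed $m$, the extreme points of a one-profile instance with rational data can be listed in time $n^{O(\log n)}$ times a polynomial in the input length.*

*Proof.* For a 0/1 problem with a fixed number of linear objectives, a polynomial-time weighted-sum algorithm lists the extreme points in time polynomial in the input and output (Bökler et al. 2017). Our objectives become linear if we append to each policy the binary digits of its values over a common denominator. Now apply Proposition 3 and Theorem 3. ∎

## 5 Worst-Case Rivers

All instances in this section are paths, with dams numbered from the mouth. They can be padded to any larger size with dams that have no effect.

**Threshold Programs:** If the stakes fall steeply as we go upstream, the optimal policy decides the dams one at a time, and each decision changes the prices seen by the next dam. In this way a river can run a program.

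A *threshold program* has registers $\theta\in\mathbb R^k$ and read-only parameters $\mu\in\mathbb R^\ell_{>0}$, where $\ell=0$ is allowed. It has a finite set of inputs, each an initial value of $(\theta,\mu)$. Its steps $j=1,\dots,n$ have the form

$$\text{if }\ \theta_{i(j)}<\alpha_j\cdot\mu+\beta_j,\ \text{ then }\ \theta\leftarrow\theta-a_j ,$$

with $a_j\in\mathbb R^k_{\ge0}$. No comparison may be tied on any input. The *trace* of an input is the set of steps whose condition holds.

**Proposition 6.** *For every threshold program there is an obstructive path with $n$ dams in which every trace is the unique optimal policy for some positive weights. Its objectives are energy, $\ell$ costs and $k$ passage objectives.*

*Proof.* There are finitely many inputs and no ties. So we can make all entries of the $a_j$ positive without changing any trace. Choose $\varepsilon>0$ so small that each comparison, on each input, has the same strict outcome as that of $\exp(\varepsilon\theta_{i(j)})$ with $1+\varepsilon(\alpha_j\cdot\mu+\beta_j)$.

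For a small $\kappa>0$, give dam $j$:

- passage probabilities $p^i_j=\exp(-\varepsilon a^i_j)$;
- energy $\kappa^j(1+\varepsilon\beta_j)$;
- costs $\kappa^j(1+\varepsilon\beta_j-\varepsilon\alpha^l_j)$, for $l=1,\dots,\ell$.

Energies and costs are positive when $\varepsilon$ is small. The node directly above dam $j$ has reward $\kappa^j/(1-p^{i(j)}_j)$ in objective $i(j)$. All other rewards are zero.

For the input $(\theta,\mu)$, put weight $1+\sum_l\mu_l$ on energy, $\mu_l$ on cost $l$, and $\exp(\varepsilon\theta_i)$ on passage objective $i$. The weighted sum is then $\sum_j\kappa^jU_j(\pi)$, where $U_j$ depends only on the first $j$ decisions and not on $\kappa$.

Suppose $\pi$ agrees with the trace before step $j$, and let $\theta$ now denote the registers at that step. Building dam $j$ changes $U_j$ by

$$1+\varepsilon(\alpha_j\cdot\mu+\beta_j)-\exp(\varepsilon\theta_{i(j)}).$$

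This is positive if the condition of step $j$ holds, and negative otherwise. So the trace is the unique lexicographic maximizer of $(U_1,\dots,U_n)$. For small enough $\kappa$ it uniquely maximizes the weighted sum, on all inputs simultaneously. ∎

Distinct uniquely optimal policies have distinct vectors. It therefore suffices to write programs with many traces.

**One Profile:** The next program reads the digits of $\mu$ using a single register. To read a digit it must first cancel the earlier ones, which leads to a Tower of Hanoi recursion. As in the shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001), each level multiplies the size by a constant and the number of solutions by much more.

**Theorem 4.** *For all $m\ge3$ and $K\ge1$ there is an obstructive path with fewer than $2(m-2)4^K$ dams and at least $2^{(m-2)K^2}$ extreme points. Its objectives are energy, $m-2$ costs and one passage objective. Consequently, one-profile instances can have $n^{(1/4-o(1))\log_2n}$ extreme points for $m=3$, and $n^{\Omega(m\log n)}$ for $3\le m\le\sqrt n$.*

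*Proof.* First let $m=3$. Put $B=2^K$ and $\eta=1/(10KB)$. The inputs are $\theta=0$ and $\mu=1+\sum_{j=1}^Kd_j\eta^j$, with digits $d_j\in\{0,\dots,B-1\}$. Say that the program is in state $(c_1,\dots,c_K)$ if, on every input,

$$\theta=\text{const}+\sum_jc_jd_j\eta^j ,$$

with a constant independent of the input. The initial state is zero.

*Pushing one coefficient.* Suppose $c_1=\dots=c_{k-1}=\alpha$ and $|c_k-\alpha|=1$, and that $|c_j-\alpha|\le4K$ for all $j$. Then

$$\theta-\alpha\mu=\text{const}+(c_k-\alpha)d_k\eta^k+\rho,\qquad|\rho|\le\frac{4KB\eta^{k+1}}{1-\eta}<\frac{\eta^k}2 .$$

So the values of $\theta-\alpha\mu$ fall into $B$ disjoint intervals, arranged monotonically in $d_k$.

Fix $\Delta>0$. For each of the $B-1$ gaps in turn, use one step with slope $\alpha$ to subtract $\Delta\eta^k$ on all inputs currently below that gap. The step widens this gap and preserves the others. Together these steps move $c_k$ a further distance $\Delta$ away from $\alpha$ and change no other coefficient. The number of them whose condition holds determines $d_k$.

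*Moving a prefix.* For distinct integers $\gamma,\gamma'$, the procedure $\mathrm{Move}(k,\gamma,\gamma')$ changes $c_1=\dots=c_k=\gamma$ into $c_1=\dots=c_k=\gamma'$. It leaves later coefficients alone, and it does nothing when $k=0$. For $k\geq1$, put $\alpha=\gamma-\operatorname{sign}(\gamma'-\gamma)$ and proceed as follows.

1. Run $\mathrm{Move}(k-1,\gamma,\alpha)$.
2. Push $c_k$ away from $\alpha$, from $\gamma$ to $\gamma'$.
3. Run $\mathrm{Move}(k-1,\alpha,\gamma')$.

This uses $2^k-1$ pushes.

The program is $\mathrm{Move}(K,0,1)$ followed by $\mathrm{Move}(K,1,0)$. Each level of recursion extends the range of values by at most one in each direction. All coefficients and slopes thus stay in $[-K,K+1]$, so every push is valid. There are $2(2^K-1)(B-1)<2\cdot4^K$ steps. Every coefficient is pushed at least once, so the $B^K=2^{K^2}$ inputs have distinct traces.

At the end the register is again independent of the input. For general $m$, repeat the program for each of $m-2$ independent parameters, and apply Proposition 6. The asymptotic bounds follow by taking $K=\lfloor\frac12\log_2\frac{n}{2(m-2)}\rfloor$. ∎

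The costs in this construction are arbitrary positive numbers and do not follow the three-level seismic formula of Wu et al. The rewards also span many orders of magnitude. We claim no lower bound for that formula or for rewards of bounded ratio.

**Three Profiles:** With three registers the recursion is unnecessary.

**Theorem 5.** *There is an obstructive path with $3K$ dams, with energy and three passage objectives, that has at least $2^K$ extreme points.*

*Proof.* Use registers $X,Y,Z$ and no parameters. For each $d\in\{0,1\}^K$, start with $X=\sum_jd_j3^{-j}$, $Y=-X$ and $Z=0$. Before round $k$ we maintain, up to constants independent of the input,

$$X=\sum_{j\ge k}d_j3^{-j},\qquad Y=-\sum_{j\ge k}d_j3^{-j},\qquad Z=\sum_{j<k}d_j3^{j}.$$

Round $k$ has three steps. In each, the coefficient of $d_k$ in the tested register exceeds all the others combined in absolute value. A threshold therefore separates $d_k=0$ from $d_k=1$.

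1. If $X$ is low, so that $d_k=0$, subtract $3^k$ from $Z$. Up to a constant, this adds $d_k3^k$ to $Z$.
2. If $Y$ is low, so that $d_k=1$, subtract $3^{-k}$ from $X$. This removes $d_k$ from $X$.
3. If $Z$ is low, so that $d_k=0$, subtract $3^{-k}$ from $Y$. This removes $d_k$ from $Y$.

The invariant is restored, and the trace reveals $d_k$. Apply Proposition 6. ∎

**Arbitrary Passage Probabilities:** It remains to prove hardness. One objective will tie the dams together in pairs. The other will then telescope to a constant minus a product.

*Proof of Theorem 1.* We reduce from Subset Sum. Let $w_1,\dots,w_K$ be positive integers with total $W$, and let the integer $\tau\in[0,W]$ be the target. The dams are $e_1,e_1',\dots,e_K,e_K'$ in this order, with indicators $x_k,x_k'$. Put

$$\epsilon=\frac1{16W^3},\quad M=K4^{K+1},\quad\delta=\frac{\epsilon^2}{256KM},\quad a_k=\delta^{K+1-k},\quad A_k=\frac M{a_k^2},\quad A_{K+1}=0 .$$

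All these numbers have polynomial length.

*First passage objective.* Both dams of pair $k$ have $p=1-a_k$ and $q=1$. The node above $e'_k$ has reward $A_k-A_{k+1}$, and other rewards are zero. Let $P_k$ be the fraction that passes the first $k-1$ pairs. Summation by parts gives

$$z^1=A_1-\sum_kA_kP_k\big(a_k(x_k+x_k')-a_k^2x_kx_k'\big).$$

We have $0\le1-P_k\le2\sum_{j<k}a_j\le4\delta a_k$. Replacing every $P_k$ by 1 thus lowers $z^1$ by at most $8KM\delta=\epsilon^2/32$. With $H_1=\sum_k(A_ka_k-M/2)(x_k+x_k')$, it follows that

$$z^1+H_1=A_1-\frac M2\sum_k(x_k-x'_k)^2+\rho_1,\qquad0\le\rho_1\le\frac{\epsilon^2}{32}.\tag{6}$$

*Second passage objective.* Let $\beta_k(x)=(1+\epsilon w_kx)/4$, which lies in $[1/4,1/2]$. Dam $e_k$ passes the fraction $1-\beta_k(x_k)$. Dam $e'_k$ passes $\beta_k(x_k')/(1-\beta_k(x_k'))$. The node between them has reward $4^K$, and other rewards are zero. Always $0\le z^2\le K4^K$. If $x=x'$, then

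$$z^2=4^K\sum_k\big(1-\beta_k(x_k)\big)\prod_{j<k}\beta_j(x_j)=4^K-\prod_k(1+\epsilon w_kx_k).\tag{7}$$

*The weighted sum.* Let the energy be $H_1+H_2$, where $H_2=\sum_k(\epsilon w_k-\epsilon^2w_k^2/2)x_k\in[0,1]$. Consider

$$J=H_1+H_2+z^1+(1-\epsilon\tau)z^2 .$$

By (6), $J\ge A_1$ if $x=x'$. Otherwise $J\le A_1-M/2+K4^K+2<A_1$. So every optimal policy has $x=x'$.

Write $S=\sum_kw_kx_k$ and $Q=\sum_kw_k^2x_k$. The product in (7) equals

$$1+\epsilon S+\frac{\epsilon^2}2(S^2-Q)+\rho_2,\qquad0\le\rho_2\le\frac{(\epsilon W)^3}2=\frac{\epsilon^2}{32}.$$

Substituting this into $J$ gives, for $x=x'$,

$$J=\text{const}-\frac{\epsilon^2}2(S-\tau)^2+\rho,\qquad\rho=\rho_1+\frac{\epsilon^3\tau}{2}(S^2-Q)-(1-\epsilon\tau)\rho_2 .$$

The constant does not depend on $x$, and $|\rho|\le\epsilon^2/16$. Since $S-\tau$ is an integer, every optimal policy has $S=\tau$ whenever some subset sums to $\tau$. This proves NP-hardness.

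The target enters only through the weights. With $w_k=2^{k-1}$, each $\tau\in\{0,\dots,2^K-1\}$ makes a different policy uniquely optimal. This gives $2^K$ extreme points with $2K$ dams. ∎

## 6 Conclusions

We studied how much of the Pareto frontier of a tree-structured network can be reached by pricing the objectives. With two maximized objectives there are at most $n+1$ extreme points, and they are easy to compute. With three objectives and arbitrary passage probabilities, even one weighted sum is NP-hard.

When dams only obstruct, each weighted sum is tractable, and the number of extreme points depends on how many different profiles there are. One profile gives $n^{\Theta(\log n)}$ in the worst case for every fixed $m\ge3$, with arbitrary additive costs allowed. Three profiles give $2^{\Theta(n)}$. We do not know whether two profiles, such as sediment and partial fish passage alongside energy, allow exponential growth. Our bounds concern the worst case, and the counts for real basins remain to be measured.
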